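\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Sh}{D_{\rm Sh}}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\bf Storing continuous spins in couplings of order $P$:\\
maximal information and the distance to Shannon's limit}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}

A message of $N\to\infty$ spherical or Gaussian spins is stored in couplings that are arbitrary polynomials of degree at most $P$, have a fixed energy per spin, and are read through Gaussian noise. When the number of couplings is free, the fully connected $P$-spin code carries the most information per spin; this also holds for Ising spins. With $\alpha N$ couplings, Shannon's limit for the mean square error of continuous spins is reached at finite $P$ only if $\alpha=1$. For every other $\alpha$, the least error exceeds the limit by an amount between $cP^{-6}$ and $CP^{-1/3}\ln P$.

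\vspace{5mm}

Sourlas [1] stored $N$ Ising spins in their products of order $P$ and recovered them as the ground state of a spin glass. As $P\to\infty$ the glass becomes Derrida's model [2], and the code reaches Shannon's limit. Saakian [3] asked whether continuous spins can be stored equally well. He studied the fully connected code
\begin{equation}\label{pspin}
f_{i_1\dots i_P}(\xi)=\Big(\gamma N\big/\tbinom NP\Big)^{1/2}\xi_{i_1}\cdots\xi_{i_P},
\qquad i_1<\dots<i_P,
\end{equation}
on the sphere $|\xi|^2=N$. In his notation $\gamma=2J_0^2/J^2$, and his replica calculation gives a ferromagnetic phase for $\gamma>\ln P$ at large $P$.

Can some other choice of couplings of order $P$ store more? Is the limit $P\to\infty$ necessary for reaching Shannon's bound? We answer both questions for Gaussian noise.

The message $\xi\in\mathbb R^N$ is \emph{spherical} (uniform on $|\xi|^2=N$), standard \emph{Gaussian}, or \emph{Ising} (uniform on $\{\pm1\}^N$). The first two are called continuous. A \emph{code of order $P$ and energy $\gamma$} is a map $f:\mathbb R^N\to\mathbb R^M$ whose components are polynomials of degree at most $P$, with $\E|f(\xi)|^2\le\gamma N$. This allows every connectivity matrix, every mixture of orders, and couplings that are sums of many monomials. The receiver sees $Y=f(\xi)+Z$, where $Z$ is standard Gaussian, and may use any decoder. Put
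\begin{equation}
I(f)=I(\xi;Y),\qquad D(f)=\frac1N\,\E\big|\xi-\E[\xi|Y]\big|^2 .
\end{equation}
For Gaussian spins and $M\le\alpha N$, Shannon's inequality [4] reads
\begin{equation}\label{shannon}
D(f)\ \ge\ e^{-2I(f)/N}\ \ge\ \Sh:=(1+\gamma/\alpha)^{-\alpha}.
\end{equation}
We write $\alpha=\infty$ when $M$ is free, and then $\Sh=e^{-\gamma}$. A Gaussian vector is $X=R\xi$, with $\xi$ spherical and an independent radius $R=1+O(N^{-1/2})$. Hence (\ref{shannon}) also holds for spherical spins, up to $o(1)$. By $D_P(\alpha,\gamma)$ we mean any limit point, as $N\to\infty$, of the infimum of $D(f)$ over codes of order $P$ and energy $\gamma$ with $M\le\alpha N$.

Much is known about particular codes. At $\alpha=1$ the linear code $\sqrt\gamma\,\xi$ attains (\ref{shannon}) [5]. At other $\alpha$ the best linear code is known and falls short [6]. The information of the code (\ref{pspin}) was computed in [7,8], and its threshold on the sphere in [9]. The general improvements of (\ref{shannon}) that we know of are of three kinds. They treat one modulation as the noise vanishes [10], or give a gap that closes as $N\to\infty$ [11], or use the Fisher information [12]. The last kind yields $D\ge1/(1+P\gamma)$, which is weaker than (\ref{shannon}) at large $P$.

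We first show that the replica formula for (\ref{pspin}) is the exact maximum of the information per spin over all codes of order $P$, when $M$ is free and $N\to\infty$ (Theorem 1). Next we show, for continuous spins and $\alpha\ne1$, that $D_P-\Sh$ lies between two negative powers of $P$ (Theorem 2). Finally we find $D_P(\infty,\gamma)$ up to a factor that tends to one as $P\to\infty$, uniformly in $\gamma$ (Theorem 3).

Below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product of arrays of any shape, and $\|\cdot\|$ is the operator norm.

\medskip
{\it The information of an arbitrary code.}
Let a random vector $F$ with finite moments be observed as $\sqrt{\lambda_a}F_a+Z_a$, and let $K$ be its posterior covariance. The mutual information satisfies [13]
\begin{equation}\label{hess}
\frac{\partial I}{\partial\lambda_a}=\frac12\,\E K_{aa},\qquad
\frac{\partial^2I}{\partial\lambda_a\partial\lambda_b}=-\frac12\,\E (K_{ab})^2 .
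\end{equation}
By Schur's product theorem it is concave in $\lambda$. Take $F=(f,g)$ for two codes $f,g$, and bound the value at $\lambda=(1,0)$ by the tangent plane at $\lambda=(0,1)$. With $U=g(\xi)+Z'$ this gives
\begin{equation}\label{tangent}
I(f)\le I(g)+\tfrac12\E\big|f-\E[f|U]\big|^2-\tfrac12\E\big|g-\E[g|U]\big|^2 .
\end{equation}
This is a Gibbs--Bogoliubov inequality on the Nishimori line. It appears for Ising models in [14], and the same concavity is used to solve tensor models in [15]. We use it to compare all codes with the linear one, $g=\sqrt h\,\xi$.

For a single Gaussian or Ising spin $x$, let $i(h)=I(x;\sqrt h\,x+z)$, and let $1-q(h)$ be the least mean square error. The function $q(h)$ increases from $0$ to $1$. Define $\varphi$ on $[0,1)$ by
\[
\varphi(q(h))=i(h)-\tfrac12h\,(1-q(h)).
\]
For Gaussian spins $q=h/(1+h)$ and
\begin{equation}\label{phi}
\varphi(q)=-\tfrac12q-\tfrac12\ln(1-q).
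\end{equation}
We use (\ref{phi}) for spherical spins too.

Expand $f=\sum_{k\le P}f_k$ by degree in Hermite polynomials, Walsh functions or spherical harmonics, and put $\gamma_k=\E|f_k|^2/N$. For independent spins, $\E[\,\cdot\,|U]$ takes the orthonormal product basis to orthogonal functions, and the image of an element of degree $k$ has squared norm $q^k$. So (\ref{tangent}) becomes
\begin{equation}\label{profile}
\frac{I(f)}N\le\varphi(q)+\frac12\sum_{k\le P}\gamma_k(1-q^k)
\le\varphi(q)+\frac\gamma2(1-q^P).
\end{equation}

For spherical spins, let $\xi'$ be a sample from the posterior given $U$. The pair $(\xi,\xi')$ is rotation invariant, so the Funk--Hecke formula gives
\[
\E\big|\E[f|U]\big|^2=N\sum_k\gamma_k\,\E\,Q_k(\xi\cdot\xi'/N),
\]
where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. The components of $\xi$ and $\xi'$ along $U$ are both $\sqrt{N}(\sqrt q+o(1))$, where $q=h/(1+h)$. Their transverse directions are independent and uniform. Thus $\xi\cdot\xi'/N\to q$ in probability. Also $Q_k(t)\to t^k$ uniformly on $[-1,1]$, and $I(g)\le\frac N2\ln(1+h)$. Therefore (\ref{profile}) holds with an error $o(1)$, uniformly in $f$.

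It remains to see that (\ref{pspin}) attains the bound. For $P\ge2$ and Gaussian or Ising spins, the replica formula proved in [7, Theorem 1] (see also [8]) states that its information per spin tends to
\[
\frac\gamma2-\sup_{m\ge0}\Big[\frac h2-i(h)-\frac\gamma2(P-1)m^P\Big],
\qquad h=P\gamma m^{P-1}.
\]
With $q=q(h)$ the bracket equals $\frac\gamma2[Pm^{P-1}q-(P-1)m^P]-\varphi(q)$. By convexity this is at most $\frac\gamma2q^P-\varphi(q)$. So the limit is at least the infimum over $q$ of the right side of (\ref{profile}).

To pass to the sphere, note that for any two functions $f,g$ of the message and any $\epsilon>0$,
\[
I(f)\le I(g)+\tfrac\epsilon2\,\E|g|^2+\tfrac12(1+1/\epsilon)\,\E|f-g|^2 .
\]
Indeed, $f+Z$ can be formed linearly from independent noisy readings of $g$, $\sqrt\epsilon\,g$ and $\sqrt{1+1/\epsilon}\,(f-g)$, and each reading adds at most half its energy to the information. The values of (\ref{pspin}) at $X=R\xi$ and at $\xi$ differ by $O(1)$ in mean square. Hence the spherical information is at least the Gaussian one minus $o(N)$. We have proved the following.

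\begin{theorem}
Fix $P\ge2$ and $\gamma>0$. For spherical, Gaussian or Ising spins,
\begin{equation}\label{cap}
\lim_{N\to\infty}\ \sup_f\frac{I(f)}N=C_P(\gamma):=\inf_{0\le q<1}\Big[\varphi(q)+\frac\gamma2(1-q^P)\Big],
\end{equation}
where $f$ runs over all codes of order $P$ and energy $\gamma$ with any number of couplings. The code (\ref{pspin}) attains this limit. For Gaussian and Ising spins, $I(f)\le NC_P(\gamma)$ at every $N$.
\end{theorem}

In particular, continuous codes of order $P$ can fill the channel capacity $\gamma/2$ per spin if and only if
\begin{equation}
\gamma\le\gamma_c(P):=\inf_{0<q<1}\frac{-q-\ln(1-q)}{q^P}=(1+o(1))\ln P .
\end{equation}
For the last equality, bound the ratio below by $\sum_{j=2}^P1/j$, and above by taking $q=1-1/(P\ln P)$. Thus the threshold found in [3] for one Hamiltonian is a barrier for every code of the same order.

\medskip
{\it Why a finite order does not reach Shannon's limit.}
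For $\gamma\le\gamma_c(P)$, Theorem 1 does not exclude equality in (\ref{shannon}). We exclude it in three steps. A code near Shannon's limit has little Fisher information outside a few directions. It then nearly attains the Cram\'er--Rao bound of van Trees [12]. This forces it to be nearly flat, and so no better than a linear code. The last step uses second derivatives, in the spirit of Bhattacharyya [16]. The Jacobian may have singular values that grow with $N$, so each step needs a cutoff.

For a matrix $G$ and $\lambda>0$, put
\[
A_\lambda(G)=(1+G^TG/\lambda)^{-1},\qquad B_\lambda(G)=GA_\lambda(G).
\]
Then $\|A_\lambda\|\le1$, $\|B_\lambda\|\le\sqrt\lambda/2$ and $\|GB_\lambda^T\|\le\lambda$. Differentiation gives $dA_\lambda=-(A_\lambda\,dG^TB_\lambda+B_\lambda^T\,dG\,A_\lambda)/\lambda$, so
\begin{equation}\label{lip}
|dA_\lambda|\le|dG|/\sqrt\lambda,\qquad|G\,dA_\lambda|\le2|dG|,\qquad|dB_\lambda|\le3|dG| .
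\end{equation}

Let the message $X$ be Gaussian. For a matrix field $V(x)$ with $N$ columns, put $(\delta V)_a=\sum_j(x_jV_{aj}-\partial_jV_{aj})$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E\langle u,\delta V\rangle=\E\langle\nabla u,V\rangle,\qquad
\E|\delta V|^2=\E|V|^2+\E\sum_{a,i,j}\partial_jV_{ai}\,\partial_iV_{aj}.
\end{equation}
The last sum is at most $|\nabla V|^2$.

Let $f$ have order $P$, energy $\gamma$ and $M\le\alpha N$. From now on $G=\nabla f(X)$ is its $M\times N$ Jacobian, and $A_\lambda,B_\lambda$ are evaluated at $G$ unless another argument is shown. The Hermite expansion gives
\begin{equation}\label{sob}
\E|G|^2\le P\gamma N,\qquad\E|\nabla G|^2\le P^2\gamma N .
\end{equation}
This is the only way in which the order enters. Suppose that, for some $0<\theta<1$,
\begin{equation}\label{assume}
D:=D(f)\le\Sh\exp(\theta^4/P^6).
\end{equation}
We show that $\theta$ cannot be small unless $\alpha=1$. Put
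\[
\lambda=P^4/\theta^2,\qquad\eta=P^2/\lambda=\theta^2/P^2,\qquad\Lambda=1/D-1 .
\]
By (\ref{shannon}) and (\ref{assume}) we have $\Lambda\le e^\gamma$ and $2I(f)/N+\ln D\le\eta/\lambda$. In the three steps, $C$ depends only on $\gamma$, and $C_\ell$ only on $\gamma$ and a parameter $\ell$.

\smallskip
{\it Step 1: the truncated Fisher information.}
Let $\sigma^2=1/\lambda$ and $\rho^2=1-\sigma^2$. Let $U=\rho X+\sigma W$, with $W$ an independent standard Gaussian vector. Then $X=\rho U+\sigma X'$, with $X'$ standard Gaussian and independent of $U$. Write $m=m(Y)=\E[X|Y]$. The estimate $\rho m$ of $U$ has error $\rho^2D+\sigma^2=D(1+\sigma^2\Lambda)$ per spin. So $I(U;Y)\ge-\frac N2\ln[D(1+\sigma^2\Lambda)]$, and
\begin{equation}\label{local}
I(X;Y|U)=I(f)-I(U;Y)\le\frac N{2\lambda}(\Lambda+\eta).
\end{equation}

Given $U$, expand $f$ in Hermite polynomials of $X'$:
\[
f=\E[f|U]+\sigma\bar GX'+f_{\ge2},\qquad\bar G=\E[G|U].
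\]
The remainder is conditionally uncorrelated with $X'$. Its conditional covariance $\Sigma$ satisfies $\E\,\tr\Sigma\le\frac12\sigma^4\E|\nabla G|^2$. Using the best linear estimate of $X'$ and the Gaussian bound on the entropy of its error, we get
\begin{align*}
2I(X;Y|U)&\ge\E\ln\frac{\det(1+\Sigma+\sigma^2\bar G\bar G^T)}{\det(1+\Sigma)}\\
&\ge\E\ln\det(1+\sigma^2\bar G^T\bar G)-\E\,\tr\Sigma .
\end{align*}
By concavity of $\ln\det$,
\[
\E\ln\det(1+\sigma^2G^TG)\le\E\ln\det(1+\sigma^2\bar G^T\bar G)+\sigma^2\E|G-\bar G|^2 .
\]
Poincar\'e's inequality gives $\E|G-\bar G|^2\le\sigma^2\E|\nabla G|^2$. Combine these bounds with (\ref{sob}), (\ref{local}) and $\ln(1+x)\ge x/(1+x)$. The result is
\begin{equation}\label{fisher}
\E|B_\lambda|^2\le\E\,\tr(G^TGA_\lambda)\le N(\Lambda+C\eta).
\end{equation}

\smallskip
{\it Step 2: the error is nearly linear in the noise.}
For a symmetric $N\times N$ field $V(X)$, put $\psi_V=\delta V-(GV)^TZ$. Integrating by parts in $X$ and in $Z$ against a smooth function of $Y$ shows that $\E[\psi_V|Y]=0$. Hence
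\begin{equation}\label{score}
\E\langle X-m,\psi_V\rangle=\E\,\tr V .
\end{equation}
Write $\psi=\psi_{A_\lambda}$. By (\ref{lip}) and (\ref{sob}), both $\E\,\tr(1-A_\lambda)$ and $\E|\nabla A_\lambda|^2$ are at most $C\eta N$. So (\ref{ibp}) and (\ref{fisher}) give $\E|\psi|^2\le N(1+\Lambda+C\eta)$. Since $D(1+\Lambda)=1$,
\begin{equation}\label{near}
\E|X-m-D\psi|^2=ND-2D\,\E\,\tr A_\lambda+D^2\E|\psi|^2\le C\eta N .
\end{equation}

We draw two consequences. First, let $\mu(y)=\E\,m(y+Z)$. The function $m$ grows at most linearly, so $\mu$ is smooth and its derivatives grow at most linearly. This justifies the integrations by parts below. Put $\Phi_{ak}=\partial_a\mu_k$ and $\Gamma_{abk}=\partial_a\partial_b\mu_k$, evaluated at $y=f(X)$. Given $X$, the Hermite expansion of $m$ in $Z$ is
\[
m_k=\mu_k+\sum_a\Phi_{ak}Z_a+\frac12\sum_{a,b}\Gamma_{abk}\,(Z_aZ_b-\E Z_aZ_b)+\cdots .
\]
The terms of degrees one and two in (\ref{near}) give
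\begin{equation}\label{flat}
\E|\Phi-DB_\lambda|^2+\tfrac12\E|\Gamma|^2\le C\eta N .
\end{equation}
Also $\E\langle\mu,X\rangle=\E|m|^2=N(1-D)$. So $\E|\mu|^2\ge N(1-D)^2$, and
\begin{equation}\label{budget}
\E|\Phi|^2\le\E|m|^2-\E|\mu|^2\le ND(1-D).
\end{equation}

Second, fix $\ell>0$ and take $V=A_\ell^2$. Then $\E|\delta V|^2\le\E|\psi_V|^2\le C_\ell P^2N$. By (\ref{score}), (\ref{near}) and $P\sqrt\eta=\theta$,
\[
\big|\E\,\tr V-D\,\E\langle\delta A_\lambda,\delta V\rangle-D\,\E\langle B_\lambda,GV\rangle\big|\le C_\ell\theta N .
\]
We have $\E|\delta A_\lambda-X|^2=\E|\delta(A_\lambda-1)|^2\le C\eta N$ and $\E\langle X,\delta V\rangle=\E\,\tr V$. Therefore
\begin{equation}\label{iso}
D\,\E\langle B_\lambda,GA_\ell^2\rangle\ge(1-D)\,\E\,\tr A_\ell^2-C_\ell\theta N .
\end{equation}

This settles $\alpha<1$. The kernel of $G$ then has dimension at least $(1-\alpha)N$, so $\tr A_\ell^2\ge(1-\alpha)N$. On the other hand $\langle B_\lambda,GA_\ell^2\rangle\le\ell N$. Thus
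\[
(1-D)(1-\alpha)\le\ell+C_\ell\theta .
\]
Since $D\le\Sh e^{\theta^4}$, this is impossible when first $\ell$ and then $\theta$ are chosen small.

\smallskip
{\it Step 3: the case $\alpha>1$.}
Let $\ell\ge1$ and $\theta\le1/\ell$, and put $\kappa=P^2/\theta$. Then $\ell\le\kappa\le\lambda$. Consider the $M\times N$ field
\[
L=\tilde\Phi A_\kappa,\qquad\tilde\Phi=B_\ell(\Phi).
\]
By (\ref{ibp}) and the energy constraint,
\begin{equation}\label{cs}
\E\langle G,L\rangle=\E\langle f,\delta L\rangle\le\big(\gamma N\,\E|\delta L|^2\big)^{1/2}.
\end{equation}

We first bound the left side, which is $\E\langle B_\kappa,\tilde\Phi\rangle$. By (\ref{lip}), (\ref{sob}) and (\ref{flat}), replacing $\tilde\Phi$ by $B_\ell(DB_\lambda)$ changes it by at most $C\theta N$. The matrices $B_\kappa$ and $B_\ell(DB_\lambda)$ have the same singular vectors as $G$. Let $s$ be a singular value of $G$, and write $a_\lambda=1/(1+s^2/\lambda)$. Its contribution to $\langle B_\kappa,B_\ell(DB_\lambda)\rangle$ is
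\[
sa_\kappa\,\frac{Dsa_\lambda}{1+D^2s^2a_\lambda^2/\ell}\ \ge\ Ds^2a_\lambda a_\ell^2 .
\]
The right side is its contribution to $D\langle B_\lambda,GA_\ell^2\rangle$. Moreover $1-a_\ell^2\le2s^2a_\lambda/\ell$, so (\ref{fisher}) gives $\E\,\tr A_\ell^2\ge N(1-C/\ell)$. By (\ref{iso}),
\begin{equation}\label{left}
\E\langle G,L\rangle\ge N(1-D-C/\ell-C_\ell\theta).
\end{equation}

For the right side of (\ref{cs}) we use that $\tilde\Phi$ depends on $X$ only through $y=f(X)$. Put $\tilde\Gamma_{abk}=\partial\tilde\Phi_{ak}/\partial y_b$. Then $|\tilde\Gamma|\le3|\Gamma|$ and $\|\tilde\Phi\|\le\sqrt\ell/2$. We have $\partial_jL_{ai}=S_{aij}+T_{aij}$, where
\[
S_{aij}=\sum_{b,k}\tilde\Gamma_{abk}G_{bj}(A_\kappa)_{ki},\qquad
T_{aij}=(\tilde\Phi\,\partial_jA_\kappa)_{ai}.
\]
We have no useful bound on $|S|$. However, (\ref{ibp}) exchanges $i$ and $j$, and this puts each factor $G$ next to a cutoff:
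\begin{align*}
\sum S_{aij}S_{aji}&=\sum\tilde\Gamma_{abk}(B_\kappa)_{bl}\,\tilde\Gamma_{acl}(B_\kappa)_{ck}\le\tfrac14\kappa|\tilde\Gamma|^2,\\
\sum S_{aij}T_{aji}&=\sum\tilde\Gamma_{abk}(A_\kappa)_{ki}\,\tilde\Phi_{al}(G\,\partial_iA_\kappa)_{bl}\le\sqrt\ell\,|\tilde\Gamma|\,|\nabla G|,\\
\sum T_{aij}T_{aji}&\le|T|^2\le\ell\,|\nabla G|^2/\kappa .
\end{align*}
Now $\kappa\eta=P\sqrt\eta=P^2/\kappa=\theta$. By (\ref{sob}) and (\ref{flat}), each line has expectation at most $C_\ell\theta N$. Since $|L|\le|\Phi|$, (\ref{budget}) gives $\E|\delta L|^2\le N[D(1-D)+C_\ell\theta]$. With (\ref{cs}) and (\ref{left}),
\begin{equation}
1-D-C/\ell-C_\ell\theta\le\big(\gamma D(1-D)+C_\ell\theta\big)^{1/2}.
\end{equation}
Suppose (\ref{assume}) could be met for arbitrarily small $\theta$, with any $N$ and $P$. Let $\theta\to0$, so that $D\to\Sh$, and then let $\ell\to\infty$. We obtain $\Sh\ge1/(1+\gamma)$, which is false for $\alpha>1$.

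\smallskip
So for $\alpha\ne1$ every Gaussian code has $D(f)\ge\Sh+cP^{-6}$, with $c=c(\alpha,\gamma)>0$. For a spherical code, write $f=\sum f_k$ with $f_k$ homogeneous and harmonic, and put
\[
\tilde f(X)=\sum_{k\le P}f_k(X)\Big[1-\frac k2\Big(\frac{|X|^2}N-1\Big)\Big].
\]
This has order $P+2$. Since $R^k[1-\frac k2(R^2-1)]-1$ is $O(1/N)$ in $L^2$, we have $\E|\tilde f(X)-f(\xi)|^2=O(1/N)$. The same holds after rescaling $\tilde f$ by $1-O(1/N)$ to meet the energy constraint. The two outputs, jointly with $X$, are then $o(1)$ apart in total variation. The decoder of $f$ is bounded by $\sqrt N$, so $D(\tilde f)\le D(f)+o(1)$. The lower bound therefore holds for spherical spins as $N\to\infty$, with a smaller $c$.

\medskip
{\it A code that approaches the limit.}
We cut the message into blocks, turn each block into an approximate Potts spin, and couple the Potts spins in pairs. The random partition follows [17], its polynomial approximation follows [18], and the count of decoding errors follows [19].

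Let $\alpha<\infty$, let $P$ be large, and put
\[
p=\lfloor P/2\rfloor,\qquad n=\lceil P^{1/3}\rceil,\qquad R_0=-\tfrac12\ln\Sh .
\]
We shall choose $a$ with $1-a^2$ close to $\Sh$, so $a$ stays in a compact subset of $(0,1)$. Constants now depend only on $\gamma$ and $\min(\alpha,1)$.

A cap $\{u:u\cdot x\ge a|x|\}$ of the unit sphere in $\mathbb R^n$ has measure $\pi_a$ of order $n^{-1/2}(1-a^2)^{n/2}$. Draw $d=\lceil(\ln n)/\pi_a\rceil$ independent uniform unit vectors $u_j$. The colour $j(x)$ is the first $j$ for which $u_j$ lies in the cap of $x$. If there is none, which has probability at most $1/n$, put $j(x)=0$.

Let $x,x'$ make an angle $\vartheta$. The projection of $u_j$ on their plane has uniform direction, and its length is at least $a$ with probability $(1-a^2)^{(n-2)/2}$. So $u_j$ lies in exactly one of the two caps with probability at most $(\vartheta/\pi)(1-a^2)^{(n-2)/2}$. Considering the first $u_j$ that lies in either cap, we see that $j(x)\ne j(x')$ with probability at most $C\vartheta\sqrt n$.

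For standard Gaussian $x,x'$ with correlation $1-1/p$, we have $\E\vartheta\le\pi\,\E(|x-x'|/|x|)\le C/\sqrt p$. By Markov's inequality we can fix the $u_j$ so that
\[
\Pr\{j(x)=0\}\le3/n,\qquad\Pr\{j(x)\ne j(x')\}\le C\sqrt{n/p}\le C/n .
\]
Put $y_0=0$ and $y_j=a\sqrt n\,u_j$. The colour is independent of $|x|$, so
\begin{equation}\label{quant}
\E|x-y_{j(x)}|^2\le n(1-a^2)+C,\qquad
\ln(d+1)\le-\frac n2\ln(1-a^2)+C\ln n .
\end{equation}

Let $e(x)\in\mathbb R^{d+1}$ be the basis vector of the colour $j(x)$, and let $v(x)$ be its orthogonal projection on polynomials of degree at most $p$. If $w_k$ is the Hermite weight of $e$ in degree $k$, then $\Pr\{j(x)\ne j(x')\}=\sum_kw_k[1-(1-1/p)^k]$. Hence
\begin{equation}\label{eps}
0<\epsilon:=\E|v-e|^2\le C/n,\qquad\E|v|^2=\E\langle v,e\rangle=1-\epsilon .
\end{equation}

Now let $N=nK$ with $K\to\infty$; fewer than $n$ leftover spins can be ignored. Write $e$ and $v$ for the concatenations of these vectors over the $K$ blocks, and put $(w,w')=\langle w,w'\rangle/K$. Let $M=\lfloor\alpha N\rfloor$ and $s=\gamma N/M$. Let $\mathcal G$ be a matrix of independent standard Gaussians with $M$ rows. The code is
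\begin{equation}\label{potts}
f(\xi)=\mathcal T(v),\qquad\mathcal T(w)=\sqrt s\,K^{-1}\mathcal G\,(w\otimes w).
\end{equation}
It has order at most $P$. The components of $\mathcal T$ are independent Gaussian fields with covariance $s(w,w')^2$.

Block averages converge to the expectations in (\ref{quant}) and (\ref{eps}). This holds on the sphere too, because rescaling by $R\to1$ leaves the colours unchanged and $v$ is a polynomial. The energy per spin tends to $\gamma(1-\epsilon)^2<\gamma$, in probability over $\mathcal G$.

The decoder chooses the colouring $e'$ that minimizes $|Y-\mathcal T(e')|$. Fix a typical message. Suppose $e'$ agrees with $e$ exactly on a set $S$ of $rK$ blocks. Let $e_S$ be $e$ with the other blocks set to zero, and put
\[
t=1-r,\qquad\tau=1+s(1-r^2),\qquad\omega=\frac1n+\Big(\frac{rt\ln n}n\Big)^{1/2}.
\]
By (\ref{eps}) and the Cauchy--Schwarz inequality on the complement of $S$, both $(v,e_S)$ and $(v,e')$ equal $r+O(1/n+\sqrt{t/n})$. So their squares are $r^2+O(\omega)$. Put
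\[
Y_S=Y-\mathcal T(e_S),\qquad W'=\mathcal T(e')-\mathcal T(e_S).
\]
In each component, $Y_S$ has variance $\tau+O(s\omega)$, $W'$ has variance $\tau-1$, and their covariance is $O(s\omega)$. With probability tending to one, $|Y_S|^2\le CM$ for all $2^K$ sets $S$, since $M\ge K$. Define
\[
\mathcal L_S(w)=\frac M2\ln\tau+\frac{|Y_S|^2}{2\tau}-\frac{|Y-\mathcal T(w)|^2}2 .
\]
The decoder can choose $e'$ only if $\mathcal L_S(e')\ge\mathcal L_S(e)$.

The binary entropy satisfies $H(t)\le\min(r,t)\ln n+1/n$. So the number of sets $S$ of the given size is at most $\exp(b-K/n)$, where
\[
b=K(H(t)+1/n)\le2N\omega^2 .
\]

The variable $\mathcal L_S(e)-\frac M2\ln\tau$ has mean $O(N\omega)$. It is a sum of $M$ independent differences of squares. Each is a product of two centred Gaussians with variances $O(s)$ and $O(1)$. By Bernstein's inequality the sum is within $C(\sqrt{Nb}+b)$ of its mean, except with probability $2e^{-b}$. Hence, with probability tending to one,
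\begin{equation}\label{true}
\mathcal L_S(e)\ge\tfrac12M\ln\tau-CN\omega\qquad\hbox{for all }S .
\end{equation}

Given $Y_S$, the vector $W'$ is Gaussian with mean $\beta Y_S$, where $|\beta|\le Cs\omega$. Its components have variance $\tau'-1$, where $\max(1,\tau-C\beta^2)\le\tau'\le\tau$. When $|Y_S|^2\le CM$, this gives
\[
\E\big[e^{\mathcal L_S(e')}\,\big|\,Y_S\big]
=\Big(\frac\tau{\tau'}\Big)^{M/2}\exp\Big[\frac{|Y_S|^2}2\Big(\frac1\tau-\frac{(1-\beta)^2}{\tau'}\Big)\Big]\le e^{CN\omega}.
\]
Each $S$ has at most $(d+1)^{tK}$ colourings $e'$. By Markov's inequality and a union bound, with probability tending to one,
\begin{equation}\label{false}
\mathcal L_S(e')\le tK\ln(d+1)+CN\omega\qquad\hbox{for all }e' .
\end{equation}

Concavity gives $\ln\tau\ge t(1+r)\ln(1+s)$. Also $C\omega\le\frac12rtR_0+C_1(\ln n)/n$ for a constant $C_1$. By (\ref{true}) and (\ref{false}), the decoded colouring satisfies
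\[
t\Big(R_0-\frac{\ln(d+1)}n\Big)+\frac12rtR_0\le C_1\frac{\ln n}n .
\]
Choose $1-a^2=\Sh\exp(C_2(\ln n)/n)$, with $C_2$ so large that by (\ref{quant}) the bracket is at least $3C_1(\ln n)/n$. Then $t\le1/3$, and the second term forces $t\le C(\ln n)/n$.

The decoder outputs the point $y_j$ for each decoded colour. A wrong block $x$ costs at most $6n+2(|x|^2-2n)_+$, and the last term has bounded mean. With (\ref{quant}), the error per spin is at most $\Sh+C(\ln n)/n$, with probability tending to one. We can fix $\mathcal G$ so that this statement and the energy constraint both hold. The error per spin has a bounded second moment, so the bound also holds for its mean, up to $o(1)$.

For $\alpha=\infty$ we use this code with $\alpha=P$, which changes $\Sh$ by $O(1/P)$. Bounded values of $P$ are covered by enlarging $C$. Together with the lower bound, this proves our main result.

\begin{theorem}
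Let the spins be spherical or Gaussian, let $\gamma>0$, and let $0<\alpha\le\infty$ with $\alpha\ne1$. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that for every $P\ge2$
\begin{equation}\label{main}
cP^{-6}\ \le\ D_P(\alpha,\gamma)-\Sh\ \le\ CP^{-1/3}\ln P .
\end{equation}
For Gaussian spins the lower bound holds for every code at every $N$.
\end{theorem}

So the linear code at $\alpha=1$ marks the only ratio at which a finite order reaches Shannon's limit. At every other ratio, an accuracy $\epsilon$ requires an order polynomial in $1/\epsilon$, and such an order suffices.

\medskip
{\it Large order and large energy.}
Theorem 2 keeps $\gamma$ fixed, while in [3] it grows with $P$. Let the spins be continuous and let $\alpha=\infty$. Taking $q=0$ and $q=P\gamma/(1+P\gamma)$ in (\ref{cap}) gives $2C_P(\gamma)\le\min\{\gamma,\ln(1+P\gamma)\}$. By (\ref{shannon}),
\begin{equation}\label{dstar}
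D_P(\infty,\gamma)\ \ge\ e^{-2C_P(\gamma)}\ \ge\ D_*:=\max\Big\{e^{-\gamma},\frac1{1+P\gamma}\Big\}.
\end{equation}

For the reverse bound, let $\gamma$ be large and put
\[
h=1/\gamma,\qquad\gamma'=\gamma-h,\qquad k=\min\big\{P,\ \lfloor e^{\gamma'}/\gamma'\rfloor-1\big\}.
\]
Let $f$ be the code (\ref{pspin}) of order $k$ and energy $\gamma'$, and let $g=(f,\sqrt h\,\xi)$. Let $q$ be a minimizer for $C_k(\gamma')$. By (\ref{hess}), (\ref{profile}) and Theorem 1,
\[
\frac h2D(g)\le\frac{I(g)-I(f)}N\le\frac h2(1-q)+o(1).
\]

Since $\ln(1+k\gamma')<\gamma'$, we have $q>0$. At a positive minimizer, $k\gamma'q^{k-2}(1-q)=1$, and the second derivative condition gives $q\ge(k-2)/(k-1)$. So $q^{k-2}\ge1/e$ and $k(1-q)\le e/\gamma'$. This in turn gives $q^{k-2}\ge1-e/\gamma'$, and
\[
1-q\le\frac1{k(\gamma'-e)}\le(1+C/\gamma)D_* .
\]
On a bounded range of $\gamma$, Theorem 2 gives $D_P(\infty,\gamma)\to e^{-\gamma}$. The convergence is uniform because the least error is monotone in $\gamma$. We arrive at the following statement.

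\begin{theorem}
For spherical or Gaussian spins, $D_P(\infty,\gamma)/D_*\to1$ as $P\to\infty$, uniformly in $\gamma>0$. There are absolute constants $C,\gamma_0$ such that for $P\ge2$ and $\gamma\ge\gamma_0$,
\[
D_*\le D_P(\infty,\gamma)\le(1+C/\gamma)D_* .
\]
The upper bound is met by a fully connected code of some order $k\le P$, together with a linear part of energy $1/\gamma$.
\end{theorem}

Thus the homogeneous spherical code of [3], with a weak linear part, does approach Shannon's limit in ratio when $\gamma\to\infty$ and its order is about $e^\gamma/\gamma$. By (\ref{dstar}), no code whose order is smaller by a fixed factor can do so.

Several questions remain open. The exponents in (\ref{main}) do not match, and we do not claim that either is sharp. Theorem 1 concerns information; we do not know whether the fully connected code, with a vanishing linear part, also has exactly the least error at large $\gamma$. It would be useful to find the analogue of (\ref{cap}) at finite $\alpha$, to treat the sign-flip noise of [3], and to reach the accuracy of (\ref{potts}) with a fast decoder.

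\end{document}
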